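# Hopfield model with three quasi-diagonals reproduces the fixed points of any integer connection matrix

Claude

*Autonomous unpublished manuscript*

Litinskii described all the fixed points of a Hopfield network whose connections lie on one quasi-diagonal, and suggested approaching general matrices by adding further quasi-diagonals. We show that three of them already contain the general problem. From any symmetric integer matrix $\mathbf B$ with zero diagonal we construct, in polynomial time, a matrix supported on the first, second and $k$-th quasi-diagonals. Its fixed points, restricted to certain coordinates, are exactly the fixed points of $\mathbf B$. Each appears once, and strict inequalities between their energies are preserved. Here $k$ grows polynomially, and the matrix elements have polynomially many digits. The network is a zero-field Ising model on the two-layer square lattice, so finding even one local energy minimum on this lattice is PLS-complete. In large enough matrices, the result extends to every set of quasi-diagonals whose numbers have greatest common divisor 1 and a large enough maximum, unless the set is contained in some $\{a,b,a+b\}$. For these exceptional sets no such construction exists unless P = NP.

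## 1. Introduction

We consider symmetric $n\times n$ matrices of the form

$$\mathbf A=\sum_{k\in K}\mathbf A_k,\qquad (\mathbf A_k)_{ij}=0\ \text{ unless }\ |i-j|=k, \tag{1}$$

where $K$ is a finite set of positive integers. As in [1], we call each $\mathbf A_k$ quasi-diagonal. We call $\mathbf A$ a *$K$-matrix*.

The Hopfield network has spins $s_i=\pm1$, local fields $h_i=\sum_j a_{ij}s_j$, and no thresholds. Flipping $s_i$ changes the functional

$$F(\mathbf s)=(\mathbf{As},\mathbf s) \tag{2}$$

by $-4h_is_i$. A configuration is a *fixed point* if $h_is_i\ge0$ for all $i$, and it is *strict* if all these inequalities are strict. The two notions coincide for generic matrices and for all the matrices we construct. A *run* is a sequence of single flips, each increasing $F$, continued until a fixed point is reached.

For one quasi-diagonal, Litinskii [1] reads off all the fixed points from the inner minima of the moduli of the matrix elements. He asks whether the descriptions for $\mathbf A_1$ and $\mathbf A_2$ can be combined, or the recursion extended to their sum, with the aim of reaching arbitrary matrices. We prove a limit to this program: an efficient method that finds *one* fixed point of $\mathbf A_1+\mathbf A_2+\mathbf A_k$, with $k$ part of the input, would do the same for every integer matrix.

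The closest earlier results are of two kinds. The first concerns global optima on lattices. Barahona [2] proved that finding a ground state is polynomial for planar graphs in zero field and NP-hard for the two-layer square lattice. Istrail [3] extended the hardness to nonplanar lattices. De las Cuevas and Cubitt [4] showed that the square lattice with fields reproduces any spin model below an energy cutoff. These reductions do not control the local optima above the cutoff.

The second kind concerns local optima on graphs that the reduction is free to choose. The class PLS [5] consists of the local search problems in which the objective and an improving move can be computed in polynomial time. Finding a fixed point is PLS-complete by Schäffer and Yannakakis [6], and remains so for graphs of degree five by Elsässer and Tscheuschner [7]. Sparse instances in which every run from some initial state is exponentially long are given in [8–10].

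To our knowledge, neither PLS-completeness for a nearest-neighbor Ising lattice nor a lattice simulation without spurious fixed points was known. The theorem of [1] explains why one cannot simply draw the graphs of [7] on a lattice. Their edges become chains, and a chain can hold a change of sign that at least one of its ends does not feel. This creates new fixed points.

In Section 2 we state the main theorem and its consequences. In Section 3 we treat arbitrary sets $K$. The proof of the main theorem is in the Appendix and relies on none of the earlier reductions.

## 2. Maxima of the $F$-functional with three quasi-diagonals

**1) Setting of the problem.** The *two-layer lattice* is $\Lambda_L=\{0,\dots,L-1\}^2\times\{0,1\}$, with edges between sites at distance one. The numbering

$$(x,y,\ell)\mapsto 1+\ell+2x+2Ly \tag{3}$$

turns couplings on its edges into a matrix $\mathbf A_1+\mathbf A_2+\mathbf A_{2L}$ of order $2L^2$.

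We simulate something more general than a Hopfield network. A *search system* is a pair of Boolean circuits computing maps

$$\Phi:\{0,1\}^N\to\mathbb Z_{\ge0},\qquad f:\{0,1\}^N\to\{0,1\}^N,$$

such that $\Phi(f(v))>\Phi(v)$ whenever $f(v)\ne v$. A word $v$ is *terminal* if $f(v)=v$. Iterating $f$ from any word $v$ leads to a terminal word, which we denote by $\bar v$.

The construction has a light part and a heavy part. The light part is a feed-forward circuit containing a clock, which supplies the energy for changing the stored word. The heavy part is a monotone circuit that must keep certifying that the stored state is legal, and it locks every stored bit that its certificate uses. Its connections are chains of *equal* couplings, along which a change of sign moves at no cost. The light part touches every spin of these chains and steers the certificate so as to release exactly the bit that should change next.

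Several ingredients come from earlier work. Alternating between two copies of a word goes back to Krentel [11]. Weak circuits that steer indifferent spins are used in [7, 8], and a clock drives a symmetric network in Orponen's work [12]. Our clock is the Gray code order of the Klee–Minty cube [13]. The heavy gates resemble the constraint logic of Hearn and Demaine [14]. The task here is to make such a system survive the stretching of all its connections into lattice paths with no additional fixed points.

**2) Main theorem**

**Theorem 1.** *Given a search system $(\Phi,f)$, one can compute in polynomial time a number $L\ge2$, integer couplings on the edges of $\Lambda_L$, and sites $i_0,i_1,\dots,i_N$ with the following properties.*

*1°. All the fixed points are strict. The rule $v_k=(1+s_{i_k})/2$, $k=1,\dots,N$, is a bijection from the fixed points with $s_{i_0}=+1$ onto the terminal words. We write $\mathbf s(v)$ for the fixed point corresponding to $v$.*

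*2°. If $v,v'$ are terminal and $\Phi(v)<\Phi(v')$, then $F(\mathbf s(v))<F(\mathbf s(v'))$.*

*3°. For every word $v$ one can compute in polynomial time a configuration from which every run ends at $\mathbf s(\bar v)$. The length of each such run is at least the number of iterations of $f$ needed to reach $\bar v$ from $v$.*

**3) Consequences**

**Corollary 1.** *Given a symmetric integer matrix $\mathbf B$ of order $N$ with zero diagonal, one can compute in polynomial time an integer matrix $\mathbf A=\mathbf A_1+\mathbf A_2+\mathbf A_k$ and $N$ of its coordinates such that restriction to these coordinates is a bijection from the fixed points of $\mathbf A$ onto those of $\mathbf B$. Strict inequalities between values of $F_{\mathbf B}$ at fixed points also hold between the corresponding values of $F_{\mathbf A}$.*

*Proof.* Identify words with configurations $v$ of $\mathbf B$. Let $f$ flip the first spin with $h_iv_i<0$. If there is none, put $f(v)=-v$ when $v_1=-1$, and $f(v)=v$ otherwise. With

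$$\Phi(v)=2\Big(F_{\mathbf B}(v)+\sum_{i,j}|b_{ij}|\Big)+\frac{1+v_1}{2}$$

this is a search system. Its terminal words are the fixed points of $\mathbf B$ with $v_1=+1$. Apply Theorem 1 and the numbering (3). The remaining fixed points of both networks are obtained by reversing all the signs, which changes neither functional. ∎

**Corollary 2.** *For integer couplings on two-layer lattices in zero field, and hence for integer matrices $\mathbf A_1+\mathbf A_2+\mathbf A_k$ with $k$ part of the input, the following hold.*

*a) Finding a fixed point is PLS-complete.*

*b) For some $\varepsilon>0$ and infinitely many $n$, there is a network of $n$ spins with only two fixed points, $\pm\mathbf s$, and an initial configuration from which every run has at least $2^{n^\varepsilon}$ flips.*

*c) Computing the final value of a given spin from the initial configuration is PSPACE-hard, even if all the runs from this configuration are promised to end at the same fixed point.*

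*Proof.* a) Membership in PLS is immediate. Finding a word at which the integer output $\Phi$ of a given circuit cannot be increased by one flip is PLS-complete [5]. Let $f$ make the first improving flip, if there is one, and use 1°.

b) Read $v$ as an integer, put $\Phi(v)=v$ and $f(v)=\min(v+1,2^N-1)$, and start from $v=0$. The number $n$ is polynomial in $N$.

c) Let $v$ consist of a binary counter and a configuration of a polynomial-space Turing machine, with the counter long enough for the machine to halt. Let $\Phi$ be the counter. Let $f$ advance both parts until the counter is full, leaving a halted machine unchanged. Now use 3°. ∎

Since $\Lambda_L$ is part of the cubic lattice, a) also applies to the three-dimensional Ising spin glass with arbitrary integer couplings. These are worst-case statements, and our couplings are exponentially large. With polynomially bounded integer couplings every run has polynomial length.

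## 3. Other sets of quasi-diagonals

If $g=\gcd K>1$, the network splits into independent subsystems with the set $K/g$, as in [1]. So we assume $\gcd K=1$ and write $c=\max K$. Two cases are tractable by standard methods.

The first is that of small $c$. The condition $h_is_i\ge0$ involves at most $2c+1$ consecutive spins. The fixed points are therefore the paths through a layered graph whose vertices record $2c$ consecutive spins. After deleting dead ends, we can list them with $4^c\,\mathrm{poly}(n)$ arithmetic operations per fixed point. In particular, this gives a recursive algorithm for $\mathbf A_1+\mathbf A_2$.

The second is that of a *flat* set, by which we mean $K\subseteq\{a,b,a+b\}$ for some positive integers $a,b$. Every set of at most two elements is flat. The map $(x,y)\mapsto ax+by$ identifies $\mathbb Z$ with the triangular lattice modulo the translation $(b,-a)$. Hence the graph of connections can be drawn on a cylinder and is planar (compare [15]). A ground state can then be found in polynomial time [2]. In Corollary 1, a ground state of $\mathbf A$ restricts to a ground state of $\mathbf B$, which is NP-hard to find. So that corollary has no analogue for flat sets unless P = NP.

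There are no other obstructions.

**Theorem 2.** *Let $L$ be the number that Theorem 1 gives for a search system. Suppose that $K$ is not flat, $\gcd K=1$, $c=\max K>2L^3$ and $n\ge3Lc$. Then some integer $K$-matrix of order $n$ has properties 1°–3°. It can be computed in time polynomial in $n$ and the size of the system.*

Consequently, Corollary 1 and the PLS-completeness hold for any sequence of non-flat sets $K_m$ with $\gcd K_m=1$ that is computable in time polynomial in $m$ and satisfies $m\le\max K_m\le\mathrm{poly}(m)$.

*Proof.* Let $\Gamma$ be the graph on $\{1,\dots,n\}$ that joins $i$ and $j$ when $|i-j|\in K$. It is connected. Indeed, steps of length $c$ connect each residue class modulo $c$, and the other steps connect the classes, because $n\ge2c$ and $K$ generates $\mathbb Z_c$. It suffices to find $\Lambda_L$ as a subgraph of $\Gamma$, since the remaining vertices can be attached one at a time as in point 9) of the Appendix.

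*Case 1: there are $a<b<c$ in $K$ with $a+b\ne c$ and $c/\gcd(a,b,c)>2L^2$.* We claim that for some ordering $(k_1,k_2,k_3)$ of $(a,b,c)$ the map

$$(x,y,\ell)\mapsto1+xk_1+yk_2+\ell k_3$$

is injective on $\Lambda_L$. It is then the required embedding.

Otherwise, for $i=1,2,3$ there is a nonzero integer vector orthogonal to $(a,b,c)$ whose entries have modulus less than $L$ and whose $i$-th entry has modulus at most 1. If two of these vectors are independent, their cross product is a nonzero integer multiple of $(a,b,c)/\gcd(a,b,c)$. This gives $c/\gcd(a,b,c)\le2L^2$, a contradiction. So all three are integer multiples of one primitive vector, whose entries must lie in $\{0,\pm1\}$. For $0<a<b<c$ the only such relation is $a+b=c$, again a contradiction.

*Case 2: there are no such $a,b$.* Then $|K|\ge4$. For each $a\in K\setminus\{c\}$ we can choose $b\in K\setminus\{a,c\}$ with $a+b\ne c$. Hence the order of $a$ in $\mathbb Z_c$ is

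$$c/\gcd(a,c)\le c/\gcd(a,b,c)\le 2L^2 .$$

Take a minimal list $a_1,\dots,a_q$ of elements of $K$ that generates $\mathbb Z_c$, and let $G$ be the subgroup generated by $a_1,\dots,a_{q-1}$. Then $a_q\notin G$ and $|G|\ge c/(2L^2)>L$.

Some path with steps $\pm a_1,\dots,\pm a_{q-1}$ visits every element of $G$ once. To build it, add the generators one at a time, traversing the previous path alternately forwards and backwards in the successive cosets. Lift its first $L$ vertices to integers $m_0=0,m_1,\dots,m_{L-1}$ with $|m_{x+1}-m_x|\in K$. The map

$$(x,y,\ell)\mapsto Lc+m_x+yc+\ell a_q$$

takes values in $\{1,\dots,3Lc\}$ and sends edges to edges. It is injective, because the residue modulo $c$ determines $\ell$ and $x$. ∎

## 4. Conclusions

With one quasi-diagonal all the fixed points can be written down [1]. With any two, under open boundary conditions, a ground state can still be found efficiently. With three, the fixed points can reproduce those of an arbitrary integer matrix, and finding any one of them is PLS-complete. This happens although each of the three summands is quasi-diagonal and each sum of two of them is planar.

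We have not determined the cost of listing *all* the fixed points for flat sets with large $c$, such as $K=\{1,k\}$. We have also not tried to minimize the degree of the polynomial bound on $L$.

## Appendix

**Proof of Theorem 1.** Until point 9) we use bits $0,1$ and minimize a quadratic energy $E$ that may have linear terms. Every object below is computable in polynomial time.

**1) Single-bit steps and a clock.** A *record* is a triple $D=(v^0,v^1,\kappa)$ of two words and one bit. It is *final* if $\kappa=0$ and $v^0=v^1=f(v^0)$. Any other record has a *designated bit*: the first bit in which $v^{1-\kappa}$ differs from $f(v^\kappa)$, or $\kappa$ itself if these words agree. Put

$$\Psi(D)=(N+1)\big(2\Phi(v^\kappa)+1-\kappa\big)+N-\operatorname{dist}\big(v^{1-\kappa},f(v^\kappa)\big),$$

where dist is the Hamming distance. Flipping the designated bit increases $\Psi$. This is clear for a bit of $v^{1-\kappa}$. When $\kappa$ flips, $2\Phi(v^\kappa)+1-\kappa$ increases by at least 1, while the distance increases by at most $N$. Starting from $(v,v,0)$, these flips take $v^\kappa$ through $v,f(v),\dots$ and end at $(\bar v,\bar v,0)$.

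Let $b(D)$ be the value of the designated bit after its flip, with $b(D)=0$ for final records. Put $T(D)=2\Psi(D)+b(D)$. This quantity also increases at each designated flip. Choose $r$ of polynomial size such that always $T<2^r$.

A *state* $z\in\{0,1\}^M$, where $M=r+2N+1$, consists of $r$ clock bits followed by a record $D$. Its *time* $t$ is the integer with binary digits $t_j=z_1\oplus\dots\oplus z_j$, $j=1,\dots,r$, the most significant first. Define

$$d_j(z)=\begin{cases}1\oplus z_1\oplus\dots\oplus z_{j-1},& j\le r,\\ z_1\oplus\dots\oplus z_r=t\bmod 2,& j>r.\end{cases}$$

Thus $d_j$ depends only on $z_1,\dots,z_{j-1}$. For $j\le r$ we have $z_j=d_j(z)$ exactly when $t_j=1$.

A state is *valid* if $t\le T(D)$, and *final* if $D$ is final and $t=T(D)$. The zero state is valid, and the final states correspond bijectively to the terminal words. For a valid non-final state we define an index $j(z)$ as follows.

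- If $t<T(D)$, it is the last $j\le r$ with $t_j=0$. Flipping $z_j$ changes $t$ to $t+1$.
- If $t=T(D)$, it is the position of the designated bit of $D$.

Write $z^{(j)}$ for $z$ with bit $j$ flipped. In both cases,

$$z_j\ne d_j(z)\quad\text{and}\quad z^{(j)}\text{ is valid},\qquad j=j(z). \tag{A1}$$

Join each valid non-final state $z$ to $z^{(j(z))}$. Since $t+\Psi$ increases at each such step, we obtain a *forest* on the valid states, with exactly one final state in each tree.

**2) A monotone circuit.** Let $p(z)$ be the list of the $2M$ literals $z_j,\,1-z_j$. Let $p(z,j)$ be this list with both literals of index $j$ replaced by 0. We need a circuit $C$ of AND and OR gates, without constants, such that

$$C(p(z))=1\iff z\text{ is valid}, \tag{A2}$$

$$C(p(z,j))=1\iff\{z,z^{(j)}\}\text{ is an edge of the forest}. \tag{A3}$$

The right-hand sides have circuits of polynomial size, and that of (A3) does not depend on $z_j$. By De Morgan's rules, they are computed by monotone circuits in the literals of their variables. Take the conjunction of each circuit with the conditions "at least one literal of index $i$ is 1", for all $i$ in the case (A2) and all $i\ne j$ in the case (A3). Let $C$ be the disjunction of the resulting $M+1$ circuits. On the input $p(z,j)$ only the circuit for $j$ can accept, which gives (A3). Both ends of an edge of the forest are valid, which gives (A2).

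By inserting COPY gates we arrange the following. AND and OR gates have two inputs and feed at most one gate input. COPY gates have one input and feed at most two. Each literal feeds only its own COPY gate, called an *entry gate*. The output is a COPY gate $e$ that feeds nothing.

Assign to the gates integer levels $\lambda(g)\ge1$ of polynomial size. The levels strictly decrease from each gate to the gates it feeds, and all the entry gates have the same level.

**3) Nodes, links and signals.** We use a *state node* for each $z_j$, a *heavy node* $g$ for each gate, and two more heavy nodes $g',g''$ for each OR gate. A *link* goes from a heavy node, its *tail*, to a node or the negation of a node, its *head*. A gate $g$ with inputs $g_1,g_2$ (only $g_1$ for COPY) owns the following links.

| Gate | Outer links | Ring links |
|---|---|---|
| COPY | $g\to g_1$ | none |
| AND | $g\to g_1,\ \ g\to g_2$ | none |
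| OR | $g'\to g_1,\ \ g''\to g_2$ | $g\to g',\ \ g\to g'',\ \ g'\to 1-g''$ |

A heavy node meets at most three links, and a state node meets two.

For each state $z$ define an input of $C$ by

$$q(z)=\begin{cases}0,& z\text{ is invalid},\\ p(z,j(z)),& z\text{ is valid and not final},\\ p(z),& z\text{ is final}.\end{cases}$$

The *target* $g^*=g^*(z)$ of a gate is its value on $q(z)$. For an OR gate, the targets of $(g',g'')$ are $(0,0)$ if $g^*=0$, $(1,0)$ if $g_1^*=1$, and $(0,1)$ otherwise. By (A2) and (A3), $e^*=1$ exactly when $z$ is valid. Moreover:

$$\text{if the tail of an outer link has target 1, its head has target 1 or is a true literal of } z. \tag{A4}$$

Next take a circuit of two-input NAND gates that computes every target from $z$, and computes $e\wedge d_j(z)$ from $e,z_1,\dots,z_{j-1}$ for each $j$. Its gates are also nodes. The *signals* are $e$, the bits $z_j$, the outputs of the NAND gates, and the constant 1, which we call the *reference*.

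**4) Placement on the lattice.** Each node becomes a site, each link a path between its end nodes, and each signal a connected set of sites, called its *net*. Nodes, interiors of links and nets must be pairwise disjoint. We require the following contacts.

- A heavy node $u\ne e$ is adjacent to the net of $u^*$ and to the reference net.
- The node $e$ is adjacent to its own net and to the reference net.
- The node $z_j$ is adjacent to its own net and to the net of $e\wedge d_j$.
- A NAND node is adjacent to its own net, the nets of its inputs, and the reference net.
- Every interior site of a link with tail $u$ is adjacent to the net of $u^*$.

Give each node a copy of the tile in Table 1, and stack the tiles in the $y$ direction.

*Table 1. Layer 0 of a tile. The node is •, and equal symbols form a track. The track η also contains the sites $(-1,-1,1)$, $(-1,0,1)$ and $(0,0,1)$.*

| | $x=-1$ | $x=0$ | $x=1$ | $x=2$ |
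|---|---|---|---|---|
| $y=4$ | δ | δ | δ | δ |
| $y=3$ | α′ | α′ | α′ | δ |
| $y=2$ | α | α | α′ | δ |
| $y=1$ | β′ | α | α′ | δ |
| $y=0$ | β | • | δ | δ |
| $y=-1$ | η | γ | γ′ | |
| $y=-2$ | γ | γ | γ′ | |
| $y=-3$ | γ′ | γ′ | γ′ | |

Continue each track to the left along its row in layer 0, through $x=-2,\dots,-X$, with $X$ large enough for the columns needed below. The five tracks α, β, γ, δ, η are connected and touch the node. The tracks α, β, γ are paths, and each of their sites touches the corresponding primed track.

For $-X\le x\le-2$, divide layer 1 into columns of full height. Every track is adjacent to every column. Reserve one column for each signal and two neighboring columns for each link.

For each link choose a free track among α, β, γ at each of its ends. The link follows the track at its tail as far as its first column, passes to layer 1, follows this column to the row of the other track, and returns through layer 0 to its head. Give the two primed tracks and the second column to the net of the target of its tail. This provides the last kind of contact.

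For each remaining contact, give a free unprimed track of the node to the required net. There are enough tracks: a node with links needs two further contacts, and a NAND node needs four.

Every net now consists of its own column and some whole tracks and columns. It contains a track whenever it contains a second column, so it is connected. After translation, the layout lies in $\Lambda_L$ with $L$ of polynomial size.

**5) The energy.** Put a bit on every used site outside the reference net.

*Heavy bits* are the heavy nodes and the interior sites of the links. An interior site has the same target as the tail of its link. The *bits of a gate* are its heavy nodes and the interiors of its links. For each heavy bit $w\ne e$, choose an adjacent site $\tau(w)$ in the net of its target. Let $S$ be the number of these bits.

*Light bits* are all the others. In each net other than the reference net, choose a spanning tree hanging from the node that produces the signal. Each light bit has one or three inputs:

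- a site of a net has its parent as input;
- $z_j$ has as input an adjacent site of the net of $e\wedge d_j$;
- a NAND node has the inputs $1-u_1,\ 1-u_2,\ 1$, where $u_1,u_2$ are adjacent sites of the nets it reads.

The *prescribed value* of a light bit is the majority of its inputs. Number the light bits $1,\dots,P$ so that each comes after the light bits it reads and $z_1,\dots,z_M$ appear in this order. Let $\mu_i\le3$ be the number of inputs with which the $i$-th light bit disagrees. Put

$$V_i=(S+1)4^{P-i},\qquad R=(S+1)4^P,\qquad E_0=\sum_{i=1}^P V_i\mu_i+\sum_{w\ne e}|w-\tau(w)|,$$

where the last sum is over heavy bits. Then

$$V_i>3\sum_{k>i}V_k+S,\qquad 0\le E_0<R. \tag{A5}$$

Let $W_g=10^{\lambda(g)}R$. The links of a gate $g$ have weight $W_g$, except that the outer links of an OR gate have weight $2W_g$. So the outer links with head $g$ have total weight at most $0.4\,W_g$.

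Consider a link of weight $W$ with consecutive values $w_0,\dots,w_m$, from tail to head, where $w_m$ includes the negation if there is one. Its *cost* is

$$W\sum_{i<m}w_i(1-w_{i+1})=\frac W2\Big(\sum_{i<m}|w_i-w_{i+1}|+w_0-w_m\Big). \tag{A6}$$

We call an edge with $w_i\ne w_{i+1}$ a *wall*. The cost is at least $Ww_0(1-w_m)$. It never increases when the tail is lowered to 0 or the head is raised to 1.

Let $H_g$ be the total cost of the links of $g$, minus $W_g\,g$ if $g$ is an OR gate. The energy is

$$E=H+R(1-e)+E_0,\qquad H=\sum_gH_g. \tag{A7}$$

The three ring links of an OR gate form a cycle, its *ring*. By (A6), their costs and the term $-W_g\,g$ add up to

$$W_g(\nu-1)/2, \tag{A8}$$

where $\nu$ is the number of walls on the ring. This sum is also at least $W_g\big(g(1-g'-g'')+g'g''\big)\ge0$, so $\nu\ge1$. If the sum vanishes, then $g\le g'\vee g''$. For every gate we therefore have

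$$H_g\ge0,\quad\text{and}\quad H_g=0\ \Rightarrow\ g\le\text{the gate's function of its input bits}. \tag{A9}$$

Finally, $H$ is a multiple of $10R$, while $0\le E-H<2R$. Hence every flip that changes $H$ changes $E$ in the same direction.

**6) At a local minimum the heavy bits equal their targets.** Consider a configuration in which no flip lowers $E$, and let $z$ be its state. A light bit other than a state node does not occur in $H$, so by (A5) it has its prescribed value. Thus the nets carry their signals, and $\tau(w)$ equals the target of $w$. We obtain the following rule.

$(*)$ *If a heavy bit $w\ne e$ differs from its target, flipping it increases $H$. If $e=0$, raising $e$ increases $H$.*

For $w\ne e$ the flip lowers $E_0$ by 1, and for $e$ it lowers $R(1-e)+E_0$, by (A5). We use $(*)$ in two forms.

*Chain rule. If either end of a link has the target value of its interior, the whole interior has this value.* Otherwise take the wrong interior bit nearest to that end. Flipping it does not increase the number of walls. By (A6), this contradicts $(*)$.

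*Ring rule. Suppose that moving any one of $g,g',g''$ to its target does not increase the cost of any outer link. Then the whole ring of $g$ is at its target.* In each of the three possible target configurations, the ring has exactly one wall. Suppose the set $Y$ of wrong ring bits is nonempty. If $Y$ is the whole ring, some bit of $Y$ meets a wall, since $\nu\ge1$. Otherwise at least two ring edges leave $Y$. One of them is not a wall in the target configuration, so it is a wall now. In both cases some wrong bit meets a wall, and flipping it does not increase $\nu$. By (A8), this contradicts $(*)$.

We now make three passes through the circuit.

*(a) If $z$ is invalid, then $e=0$.* All the targets are 0. We show, going from inputs to output, that every gate with value 0 on $p(z)$ has bit 0.

For such a COPY or AND gate, some input bit is 0. By the chain rule the interior of that link is 0. If $g=1$, lowering it would decrease $H$ by at least $W_g-0.4W_g$, which is impossible.

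For such an OR gate, both input bits are 0, and so are the interiors of both its outer links. If $g'$ or $g''$ were 1, lowering it would save $2W_g$ on its outer link and lose at most $W_g$ on the ring. So $g'=g''=0$, and the interiors of $g\to g'$ and $g\to g''$ are 0. If $g=1$, lowering it would decrease $H$ by at least $2W_g-W_g-0.4W_g$, which is again impossible.

By (A2) we conclude that $e=0$.

*(b) If $g^*=1$, all the bits of $g$ are at their targets.* Again go from inputs to output. By (A4) and induction, every outer link of $g$ whose tail has target 1 has head 1. By the chain rule its interior is 1.

For a COPY or AND gate, including $e$, raising $g$ then does not increase $H$. So $g=1$ by $(*)$.

For an OR gate the ring rule applies. Raising $g$ raises a head of outer links. Lowering $g'$ or $g''$ lowers a tail. Raising whichever of them has target 1 costs nothing on its outer link, because the next value on that link is 1. So the ring is at its target. The chain rule, applied from the tail, settles the remaining outer link.

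*(c) If $g^*=0$, all the bits of $g$ are at their targets.* Now go from output to inputs. By (A4), each outer link with head $g$ has a tail with target 0. This link belongs to a later gate, so by (b) or by induction its tail and interior are 0. Lowering $g$ therefore costs nothing on these links.

For a COPY or AND gate other than $e$, rule $(*)$ gives $g=0$. For $g=e$ the state is invalid, and (a) gives $e=0$. For an OR gate the ring rule applies. In each case the chain rule, applied from the tails, settles the outer links of $g$.

**7) The local minima correspond to the final states.** We continue with the same local minimum. Suppose both literals of index $j$ are 0 in $q(z)$. By point 6), both links ending at the node $z_j$ then have tail and interior 0. Flipping $z_j$ does not change $H$, so (A5) gives

$$z_j=e\wedge d_j(z). \tag{A10}$$

If $z$ is invalid, (A10) holds for all $j$ with $e=0$. Then $z=0$, which is valid, a contradiction. If $z$ is valid and not final, (A10) holds for $j=j(z)$ with $e=1$, contradicting (A1). Hence $z$ is final.

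For any valid $z$, let $\sigma(z)$ be the configuration with state $z$, with the heavy bits at their targets and the other light bits at their prescribed values. We have shown that every local minimum equals $\sigma(z)$ for a final $z$. By (A4) and (A8), every $\sigma(z)$ has $H=0$, and it has $e=1$.

Conversely, let $z$ be final. Every flip in $\sigma(z)$ strictly increases $E$:

- Flipping a heavy bit $w\ne e$ increases $E_0$ by 1 and cannot decrease $H$.
- Lowering $e$ increases $R(1-e)+E_0$ and cannot decrease $H$.
- Flipping a light bit other than a state node increases $E_0$, by (A5).
- Flipping $z_j$ falsifies a literal whose entry gate is 1, since $q(z)=p(z)$. This increases $H$.

So the local minima are exactly the configurations $\sigma(z)$ with $z$ final, and all of them are strict.

**8) Energies and paths.** Let $z,z'$ be the final states of terminal words with $\Phi(v)<\Phi(v')$. Their times satisfy $t<t'$. Let $j$ be the first clock position at which they differ. Then $t_j=0$ and $t'_j=1$, so the bit $z_j$ disagrees with its input in $\sigma(z)$ and agrees with it in $\sigma(z')$. All the earlier light bits coincide in the two configurations, since they depend only on $e,z_1,\dots,z_{j-1}$. By (A5),

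$$E(\sigma(z'))<E(\sigma(z)). \tag{A11}$$

Now take any word $v$, and let $z^\circ$ be the state with time 0 and record $(v,v,0)$. It is valid, and $E(\sigma(z^\circ))<R$. Consider a sequence of flips from $\sigma(z^\circ)$ along which $E$ never increases. All its configurations have $E<R$, and therefore $H=0$ and $e=1$.

Suppose that $z_j$ flips at some step. Each of its two literals is false either before or after this step, so by (A9) both of its entry gates are 0. By (A9) and monotonicity, the bit of every gate is then at most the value of that gate on $p(z,j)$. Since $e=1$, (A3) shows that the step follows an edge of the forest.

The state thus stays in the tree of $z^\circ$. If the sequence ends at a local minimum, it ends at the one corresponding to $\bar v$. Its length is at least the distance from $z^\circ$ to the final state in that tree, which is at least the number of iterations of $f$.

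**9) Removing the linear terms and filling the lattice.** By the right-hand form of (A6), $E$ is, up to a constant, an integer combination of single bits and of terms $|u-w|$ on lattice edges. Single bits occur only at heavy nodes and NAND nodes. Indeed, the two links ending at $z_j$ have the same weight $W$, and their terms $-\frac W2z_j$ and $-\frac W2(1-z_j)$ add up to a constant.

Put $s_u=2u-1$, so that $|u-w|=(1-s_us_w)/2$. Place spins on the reference net too, and replace each single bit $u$ by $(1+s_us_\rho)/2$, where $\rho$ is a reference site adjacent to $u$. We obtain integer couplings for which

$$F=\mathrm{const}-4E\quad\text{whenever all the reference spins are }+1.$$

Let $Q$ be an integer exceeding the sum of the moduli of these couplings. Choose a spanning tree of the reference net, with root $i_0$. Couple each non-root site to its parent with weight $Q$ times the number of sites in its subtree. This weight exceeds the total modulus of the other couplings at the site, so at every fixed point all the reference spins agree. When they agree, flipping any of them, including the root, strictly decreases $F$.

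Take for $i_1,\dots,i_N$ the state nodes holding $v^0$. On the used sites, point 7) now gives 1°, and (A11) gives 2°. Point 8) gives 3°, even for all the sequences of flips that never decrease $F$ and end at a fixed point.

It remains to include the unused sites. Choose one that is adjacent to a used site, double all the existing couplings, and join these two sites with weight 1. No nonzero local field changes its sign. Hence an old configuration that was not a fixed point still has an improving flip, while each old fixed point, being strict, extends to exactly one fixed point, which is again strict. The new edge contributes equally at all the fixed points, so 2° persists. A flip of an old spin that does not decrease the new functional does not decrease the old one, so the stronger form of 3° persists too.

Repeat this step until all the sites are used. The couplings have polynomially many digits, and the proof is complete. ∎
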